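# Best Response to an Opponent That Is Still Converging

Claude

*Autonomous unpublished manuscript*

## Abstract

*This paper asks how much long-run reward an agent can secure in a finite stochastic game when its opponent's policy converges at a known rate. We give a complete answer. If the opponent stays within $\rho_t\downarrow0$ of its limit, the secure reward is determined by which of finitely many series $\sum_t\rho_t^{\,q}$ diverge. The critical exponents $q$ that occur are exactly $1$ and the rational numbers $q\ge2$. The same test applies to opponents that change their strategy in shrinking steps. We present a learner that attains the secure reward without knowing the limit. The method also strengthens the Mertens–Neyman theorem: near-optimal play in a zero-sum game can converge at a polynomial rate along every play.*

## 1. Introduction

Weinberg and Rosenschein [20] introduced opponents whose policies are non-stationary but have a limit. Their NSCP-learner is designed to find a best response to that limit. With a fixed discount factor this is a natural target, because small deviations have small effects. Over an unbounded horizon the deviations accumulate, and they may move the game to states from which there is no return.

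We ask what it is then worth to know that the opponent converges, and how this depends on the speed of convergence.

The answer is a finite staircase (Theorem 1). Suppose, for example, that the opponent is within $t^{-\alpha}$ of its limit in round $t$. For $\alpha>1$ the learner can secure the best-response reward. The secure reward may drop at $\alpha=1$. In every game it is then constant on $1/2<\alpha\le1$. It may drop again at finitely many rational values $\alpha\le1/2$. The theorem covers all monotone rates, including critical and irregular ones.

We also show that the limit need not be known (Theorem 2), that every such staircase occurs in some game (Theorem 3), and that polynomially converging policies suffice against unrestricted opponents (Theorem 4).

### 1.1. Long-Run Play in Changing Environments

Bowling and Veloso [6] call a learner rational if it converges to a best response whenever the other agents converge. Neither their criterion nor that of [20] involves a rate.

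For long-run average reward, Blackwell and Ferguson [4] solved the Big Match. Mertens and Neyman [14], building on Bewley and Kohlberg [2], proved that every finite zero-sum stochastic game has a value. Hansen, Ibsen-Jensen and Neyman [11] reduced the memory needed to secure it. Robust Markov decision processes (MDPs) with average reward have been analyzed without ergodicity assumptions by Grand-Clément, Petrik and Vieille [8] and by Wang and Atia [19]. In these works the adversary's set of choices does not shrink over time.

Singular perturbation theory [1, 3] studies MDPs with a small perturbation that is held fixed during play. Vanishing perturbations are studied in simulated annealing, where Hajek [9] and Tsitsiklis [18] obtained series tests for uncontrolled chains. Our test is of the same kind, but the perturbation is chosen by an adaptive adversary and the learner responds to it. To our knowledge, the value of this game and the gap between the exponents $1$ and $2$ are new.

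We take from [14] the idea of playing discounted-optimal strategies with a varying discount rate. Their rule for varying it does not keep a policy inside a prescribed envelope. Ours is driven by a running average, like the betting strategy of Kumon and Takemura [13] for the law of large numbers.

## 2. Theoretical Framework and Definitions

There are two agents, the learner and the opponent. Several opponents may be treated as one agent choosing joint actions. The opponent's own rewards play no part.

**Definition 1** *A* stochastic game *consists of finite sets $S$ of states, $A$ of learner actions and $B$ of opponent actions, a transition function $T(s'|s,a,b)$, and a learner reward $R(s,a,b)\in[0,1]$.*

Action sets may depend on the state. We extend $R$ and $T$ bilinearly to mixed actions. Both agents know the game and observe past states and actions.

**Definition 2** *A* strategy rule *assigns a mixed action to every state. The distance between rules is $|\pi-\pi'|=\max_s\|\pi(s)-\pi'(s)\|_1$. A* policy *selects a rule $\pi_t$ in each round $t$, as a function of the history.*

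We are interested in what remains of the opponent's freedom late in its life. We therefore let play start in a large round $N$.

**Definition 3** *An* envelope *is a nonincreasing sequence $\rho_t\to0$. The class $\mathcal E_N(\pi_*,\rho)$ consists of the opponent policies with $|\pi_t-\pi_*|\le\rho_t$ for all $t\ge N$ along every play.*

**Definition 4** *A* step schedule *is a nonincreasing summable sequence $\epsilon_t$. The class $\mathcal D_N(\pi_*,\epsilon)$ consists of the opponent policies with $\pi_t\to\pi_*$ and $|\pi_{t+1}-\pi_t|\le\epsilon_t$ for all $t\ge N$ along every play.*

Every history-independent policy with a limit has an envelope. Definition 4 is modeled on the example opponent of [20], whose steps are bounded by $2^{-t}$. That opponent's limit may depend on the play, whereas we fix $\pi_*$ in advance, as in Definition 9 of [20]. Note that $\mathcal D_N(\pi_*,\epsilon)\subseteq\mathcal E_N(\pi_*,\rho)$ when $\rho_t=\sum_{i\ge t}\epsilon_i$.

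Let $g_t$ be the reward in round $t$, and let $\bar g_n$ be the average of $g_N,\dots,g_n$. For a starting state $s$ and policies $\sigma,\pi$, put
$$J_N(s,\sigma,\pi)=E\big[\liminf_n\bar g_n\big].$$

**Definition 5** *Opponent classes $\mathcal C_N$ have* value *$V\in[0,1]^S$ if, for every $\delta>0$ and all large $N$, there are a learner policy $\sigma^\circ$ and a policy $\pi^\circ\in\mathcal C_N$ such that*
$$J_N(s,\sigma^\circ,\pi)\ge V(s)-\delta,\qquad J_N(s,\sigma,\pi^\circ)\le V(s)+\delta$$
*for all states $s$, all $\pi\in\mathcal C_N$ and all learner policies $\sigma$.*

We write $V_{br}$ for the optimal average reward of the MDP in which the opponent always plays $\pi_*$.

## 3. A Series Test for Policies with a Limit

Our main result is the following.

**Theorem 1** *For every game and every rule $\pi_*$ there are $k\ge0$, rational numbers $q_1<\dots<q_k$ in $\{1\}\cup[2,\infty)$, and distinct vectors $V_{br}=V_0\ge V_1\ge\dots\ge V_k$ with these properties.*

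1. *For every envelope $\rho$, the classes $\mathcal E_N(\pi_*,\rho)$ have value $V_j$, where*
$$j=\#\Big\{i:\ \sum_t\rho_t^{\,q_i}=\infty\Big\}.$$
2. *For every step schedule $\epsilon$, the classes $\mathcal D_N(\pi_*,\epsilon)$ have the value given by the same formula with $\rho_t=\sum_{i\ge t}\epsilon_i$.*

This section constructs the staircase and the learner. Section 4 constructs the opponent and completes the proof.

### 3.1. Discounted Games with a Partly Free Opponent

Let $K_s$ be a nonempty polytope in the simplex $\Delta(B)$, representing the candidate limits at state $s$. The main case is $K_s=\{\pi_*(s)\}$, written $K=\{\pi_*\}$. For $r\in[0,1]$ put
$$Y_s(r)=(1-r)K_s+r\Delta(B).$$
These sets increase with $r$. They describe an opponent that is free with probability $r$, as in the restricted Nash responses of [12].

For $\lambda\in(0,1)$, let $v^K(\lambda,r)$ be the unique solution of
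$$v(s)=\max_{x\in\Delta(A)}\min_{y\in Y_s(r)}\Big[\lambda R(s,x,y)+(1-\lambda)\sum_{s'}T(s'|s,x,y)\,v(s')\Big].\tag{1}$$
It is the value of the discounted game, and optimal choices in (1) form optimal stationary policies [16]. It is continuous and semialgebraic in $(\lambda,r)$, and nonincreasing in $r$. We omit the superscript when $K=\{\pi_*\}$.

We use two standard facts [5], in the manner of [2]. A semialgebraic correspondence with nonempty values has a semialgebraic selection. A bounded semialgebraic function of $\lambda$ is, near $0^+$, a convergent power series in $\lambda^{1/M}$ for some integer $M\ge1$.

Consider a curve $r=c\lambda^e$, with $e\ge0$ rational and $r\in[0,1]$ for small $\lambda$. Write $\lambda=\theta^M$ and $r(\theta)=c\theta^{Me}$. We can choose $M$, with $Me$ an integer, so that the following extend analytically to an interval $[0,\theta_0]$:

- the value $u_\theta=v^K(\theta^M,r(\theta))$;
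- an optimal learner rule $x_\theta$;
- when $K=\{\pi_*\}$, a rule $\zeta_\theta$ such that $y_\theta=\pi_*+r(\theta)(\zeta_\theta-\pi_*)$ is optimal for the opponent.

By continuity, the optimality inequalities in (1) also hold at $\theta=0$.

### 3.2. The Staircase

**Lemma 1** *There are $0=p_0<p_1<\dots<p_l<p_{l+1}=\infty$, with $p_1,\dots,p_l$ rational, and vectors $U_0\ge\dots\ge U_l$ such that $v^K\to U_j$ uniformly on*
$$\Omega_j(\beta)=\{(\lambda,r):\ 0<\lambda<\beta r^{p_j},\ \ 0<r<\beta\lambda^{1/p_{j+1}}\}$$
*as $\beta\downarrow0$. Here $1/\infty=0$.*

**Proof:** Each coordinate $v$ of $v^K$ is semialgebraic, so it satisfies a nontrivial identity
$$\sum_{(m,n)}\lambda^mr^nP_{mn}(v)=0,$$
a finite sum in which the $P_{mn}$ are nonzero polynomials. Let $p_1,\dots,p_l$ be positive rationals that include every $p>0$ at which two distinct pairs from one of these identities give the same number $mp+n$.

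Put $x=\log(1/\lambda)$ and $y=\log(1/r)$. The linear forms $L_1=x-p_jy$ and $L_2=y-x/p_{j+1}$ are independent. The set $\Omega_j(\beta)$ is given by $L_1,L_2>\log(1/\beta)$, so it is connected.

On the cone $L_1,L_2>0$ we have $y>0$ and $p_j<x/y<p_{j+1}$. No two of the forms $mx+ny$ agree anywhere in this cone, so one of them is smallest throughout. Each other form exceeds it by a nonzero nonnegative combination of $L_1$ and $L_2$. Dividing the identity by the corresponding monomial shows that one fixed $P_{mn}(v)$ tends to $0$ uniformly on $\Omega_j(\beta)$.

The closures of the sets $v(\Omega_j(\beta))$ are nested compact intervals. Their intersection is an interval of roots of $P_{mn}$, hence a single point. This gives $U_j$.

For $p_j<p<p_{j+1}$ it follows that
$$W^K(p):=\lim_{r\to0}v^K(r^p,r)=\lim_{\lambda\to0}v^K(\lambda,\lambda^{1/p})=U_j.$$
Since $\lambda^{1/p}$ increases with $p$, the $U_j$ are nonincreasing. ∎

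For an envelope $\rho$, define
$$V^K(\rho)=U_j,\qquad j=\#\Big\{1\le i\le l:\ \sum_t\rho_t^{\,p_i}=\infty\Big\}.\tag{2}$$
The divergent series are those with $i\le j$. Adding rationals to the list $p_1,\dots,p_l$ does not change $V^K(\rho)$.

The next lemma locates the jumps. Its proof is a first-order aggregation of the kind used in singular perturbation theory [1], with an error bound that is uniform over the opponent's choices.

**Lemma 2** *Let $K=\{\pi_*\}$. Off the points $p_i$, the function $W$ equals $V_{br}$ on $(0,1)$ and is constant on $(1,2)$.*

**Proof:** Put
$$\gamma=1-(1-\lambda)(1-r),\qquad\mu=\lambda/\gamma.\tag{3}$$
Fix a pure learner rule $\tau$ and an opponent rule $(1-r)\pi_*+r\zeta$. The transition matrix is $(1-r)P+rZ$ and the reward vector is $g=(1-r)g^0+rg^1$, where $P$ and $g^0$ depend only on $\tau$.

The stochastic matrix $\Pi_\gamma=\gamma(I-(1-\gamma)P)^{-1}$ has bounded rational entries in $\gamma$. It therefore has a limit $\Pi_0$, and $\|\Pi_\gamma-\Pi_0\|_\infty\le C\gamma$. One constant $C$ serves the finitely many $\tau$.

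The discounted reward vector $\psi$ satisfies $\psi=\lambda g+(1-\gamma)P\psi+(\gamma-\lambda)Z\psi$. Equivalently,
$$\psi=\Pi_\gamma\big(\mu g+(1-\mu)Z\psi\big).$$
Let $\phi$ be the solution of $\phi=\Pi_0(\mu g^0+(1-\mu)Z\phi)$. It depends only on $\tau$, $\zeta$ and $\mu$. Subtracting the equations gives
$$\|\psi-\phi\|_\infty\le C\gamma+\mu r+(1-\mu)\|\psi-\phi\|_\infty .$$
Hence $\|\psi-\phi\|_\infty\le(C+1)\gamma^2/\lambda$.

We have $v(\lambda,r)(s)=\min_\zeta\max_\tau\psi(s)$. Setting $\Phi(\mu)(s)=\inf_\zeta\max_\tau\phi(s)$, we obtain
$$\|v(\lambda,r)-\Phi(\mu)\|_\infty\le(C+1)(\lambda+r)^2/\lambda .$$
Along $\lambda=r^p$ with $0<p<2$, the right side tends to $0$.

If $1<p<2$, then $\mu\to0$ through all small positive values. So $W(p)=\lim_{\mu\to0}\Phi(\mu)$, which does not depend on $p$. If $p<1$, then $\mu\to1$. Since $\|\phi-\Pi_0g^0\|_\infty\le1-\mu$, we get $W(p)=\max_\tau\Pi_0g^0$, which is $V_{br}$ [15]. ∎

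### 3.3. Choosing the Discount Rate

Both agents will use the rule below. It tracks a running average $z_t$ of the amount by which rewards fall short of the value, and it raises the discount rate when this shortfall is positive.

Its data are an integer $M\ge1$, a number $\eta>0$, an $L$-Lipschitz map $\theta\mapsto u_\theta\in[0,1]^S$ on $[0,\theta_0]$, and nonincreasing sequences $w_t,f_t$ with
$$0<w_t\le1/t,\qquad\sum_t w_t=\infty,\qquad f_t\ge0,\qquad\sum_t f_t<\infty .$$
Write $z^+=\max(z,0)$. Starting from $z_N=0$, define
$$\begin{aligned}\lambda_t&=\max\{\eta w_t(z_t^+)^M,\ f_t\},&\theta_t&=\lambda_t^{1/M},\\ d_t&=u_{\theta_t}(s_{t+1})-g_t,&z_{t+1}&=(1-w_t)z_t+w_td_t .\end{aligned}\tag{4}$$
We have $|d_t|,|z_t|\le1$, and $\theta_t\le\theta_0$ when $N$ is large. Let $E_t$ denote expectation given the history up to $s_t$.

**Lemma 3** *There are numbers $D_N\to0$, depending only on the data, with the following property. Suppose that for all $t\ge N$,*
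$$E_t\big[\lambda_tg_t+(1-\lambda_t)u_{\theta_t}(s_{t+1})\big]\ge u_{\theta_t}(s_t).\tag{5}$$

*(a) Then $E[\limsup\bar g_n]\ge u_0(s_N)-D_N$.*

*(b) If $w_t=1/t$, then $E[\liminf\bar g_n]\ge u_0(s_N)-D_N$. Moreover, for $n\ge2N$,*
$$E\bar g_n\ge u_0(s_N)-D_N-2\big((M+1)(1+D_N)/\eta\big)^{1/(M+1)} .$$

**Proof:** Since $|z_{t+1}-z_t|\le2w_t$ and $\theta_t=\max\{(\eta w_t)^{1/M}z_t^+,f_t^{1/M}\}$, we have $|\theta_{t+1}-\theta_t|\le c_t$, where
$$c_t=\eta^{1/M}\big(w_t^{1/M}-w_{t+1}^{1/M}+2w_t^{1+1/M}\big)+f_t^{1/M}-f_{t+1}^{1/M}.\tag{6}$$
This sequence is deterministic and summable.

Let $F(z)=(z^+)^{M+1}/(M+1)$. Its derivative is $M$-Lipschitz on $[-1,1]$, so
$$F(z_{t+1})-F(z_t)\le w_t(z_t^+)^Md_t-w_t(z_t^+)^{M+1}+2Mw_t^2 .$$
By (5) and the definition of $\lambda_t$,
$$E_t\,u_{\theta_t}(s_{t+1})-u_{\theta_t}(s_t)\ge\lambda_tE_td_t\ge\eta w_t(z_t^+)^ME_td_t-f_t .$$
Put $X_t=u_{\theta_t}(s_t)-\eta F(z_t)$ and $e_t=Lc_t+f_t+2M\eta w_t^2$. The three estimates give
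$$E_tX_{t+1}\ge X_t+\eta w_t(z_t^+)^{M+1}-e_t .\tag{7}$$

Set $D_N=Lf_N^{1/M}+2\sum_{t\ge N}e_t$. By (7), $X_t+\sum_{N\le i<t}e_i$ is a bounded submartingale. So $X_t$ converges almost surely to some $X$, with $EX\ge u_0(s_N)-D_N$. Summing (7) also shows that $\sum_tw_t(z_t^+)^{M+1}<\infty$ almost surely.

The increments of $(z_t^+)^{M+2}$ are bounded in absolute value by a constant times $w_t(z_t^+)^{M+1}+w_t^2$. Hence $z_t^+$ converges. Its limit is $0$, because $\sum w_t=\infty$. It follows that $u_{\theta_t}(s_{t+1})\to X$ almost surely.

(a) Summing (4) gives $\sum_{t=N}^nw_td_t=z_{n+1}+\sum_{t=N}^nw_tz_t$. Since $z_t^+\to0$,
$$\liminf_n\frac{\sum_{t=N}^nw_tg_t}{\sum_{t=N}^nw_t}\ge X.$$
Take any $b>\limsup\bar g_n$. The partial sums of $g_t-b$ are bounded above. Because $w_t$ is nonincreasing, summation by parts bounds the partial sums of $w_t(g_t-b)$ above as well. Hence $X\le b$, and so $X\le\limsup\bar g_n$.

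(b) Here $\sum_{t=N}^nd_t=nz_{n+1}$, so $\liminf\bar g_n\ge X$. For the last claim, (7) gives
$$Eu_{\theta_t}(s_{t+1})\ge EX_{t+1}-Lc_t\ge u_0(s_N)-D_N,\qquad\eta EF(z_{n+1})\le1+D_N.$$
Apply Jensen's inequality to bound $Ez_{n+1}^+$, and use $n/(n-N+1)\le2$. ∎

### 3.4. Learner Skeleton

The learner is given $K$, an envelope $\rho$, a tolerance $\delta$, and a lower bound $\chi>0$ on the positive entries of the limit.

1. Find the index $j$ in (2). Choose $\beta\in(0,1)$ so that $\|v^K-U_j\|_\infty\le\delta/2$ on $\Omega_j(\beta)$.
2. Obtain $M$, $u_\theta$ and $x_\theta$ along the curve $r=(\beta/2)\lambda^{1/p_{j+1}}$.
3. Set $\eta=1$, $w_t=1/t$ and $z_N=0$. Set $f_t=(2\rho_t/(\beta\chi))^{p_{j+1}}$ if $j<l$, and $f_t=0$ if $j=l$.
4. In each round $t\ge N$, compute $\theta_t$ by (4), play $x_{\theta_t}(s_t)$, and update $z_t$.

**Lemma 4** *For all large $N$, the skeleton secures $V^K(\rho)-\delta$ against every policy in $\mathcal E_N(\pi_*,\rho)$, simultaneously for all $\pi_*\in K$ whose positive entries are at least $\chi$.*

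**Proof:** Since $p_j/p_{j+1}<1$, the curve lies in $\Omega_j(\beta)$ for small $\lambda$. Thus $u_0\ge U_j-\delta/2$. The sequence $f_t$ is summable by the choice of $j$.

We have $r(\theta_t)\ge\rho_t/\chi$. For $j<l$ this follows from $\lambda_t\ge f_t$. For $j=l$ it holds for large $N$, because $r\equiv\beta/2$. Consequently $\pi_t(s,b)\ge(1-r(\theta_t))\pi_*(s,b)$ for all $s,b$, which implies $\pi_t(s)\in Y_s(r(\theta_t))$.

The optimality of $x_{\theta_t}$ now gives (5), and Lemma 3(b) applies. ∎

### 3.5. Modeling an Unknown Limit

Suppose that the learner knows $\rho$ but not $\pi_*$. Since mistakes may be irreversible, some exploration assumption is needed. We assume that rounds $1,\dots,N-1$ form a training period in which every state is visited at least $n=n(N)$ times, for instance by resets, and that $n(N)\to\infty$.

**Theorem 2** *For every game, envelope $\rho$ and $\delta>0$ there is one learner with the following guarantee. For every $\pi_*$ and all large $N$, it secures $V^{\{\pi_*\}}(\rho)-\delta$ from round $N$ against every policy in $\mathcal E_1(\pi_*,\rho)$.*

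**Proof:** Let $\hat\pi(s,b)$ be the frequency of $b$ in the first $n$ visits to $s$. Put
$$\xi=\frac1n\sum_{i\le n}\rho_i+n^{-1/3},\qquad\kappa=\frac{\delta}{6|S|}.$$
If $\hat\pi(s,b)\le\xi$, set $c(s,b)=0$. Otherwise let $c(s,b)$ be an integer power of $e^{\kappa/2}$ within a factor $e^{\kappa/4}$ of $\hat\pi(s,b)$. Define
$$K_s=\{y\in\Delta(B):\ e^{-\kappa/2}c(s,b)\le y(b)\le e^{\kappa/2}c(s,b)\text{ for all }b\}.$$
Let $\chi$ be $e^{-\kappa/2}$ times the least positive $c(s,b)$. The learner runs the skeleton with tolerance $\delta/3$. If some $K_s$ is empty, it plays arbitrarily.

The $i$-th visit to a state occurs no earlier than round $i$, so the opponent's mixed action on that visit is within $\rho_i$ of its limit. By Azuma's inequality, with probability tending to $1$ uniformly over the opponents, $|\hat\pi(s,b)-\pi_*(s,b)|\le\xi$ for all $s,b$.

On this event, for large $n$, we have $\pi_*\in K$, and $(K,\chi)$ belongs to a finite list depending only on $\pi_*$ and $\kappa$. Lemma 4 therefore gives $V^K(\rho)-\delta/3$ for all large $N$.

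It remains to compare $K$ with $\{\pi_*\}$, which we do as Solan does in [17]. By the matrix-forest theorem [7], each entry of $\lambda(I-(1-\lambda)P)^{-1}$, for stochastic $P$, is a ratio of polynomials in the off-diagonal entries of $P$. These polynomials have nonnegative coefficients and degree at most $|S|-1$.

For $\pi'\in K$, replacing $(1-r)\pi_*+r\zeta$ by $(1-r)\pi'+r\zeta$ changes all transition probabilities and expected rewards by factors within $e^{\pm\kappa}$. It thus changes the discounted reward of a stationary learner by a factor within $e^{\pm2|S|\kappa}$. Hence $v^K\ge v-\delta/3$ everywhere. Using a common list in Lemma 1 gives $V^K(\rho)\ge V^{\{\pi_*\}}(\rho)-\delta/3$.

Finally, the exceptional event costs at most $\delta/3$ for large $N$. ∎

## 4. A Worst-Case Converging Opponent

We now describe an opponent that holds every learner to the same amount. Throughout this section $K=\{\pi_*\}$.

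**Lemma 5** *For every $\delta>0$ and all large $N$, some policy in $\mathcal E_N(\pi_*,\rho)$ holds every learner to $V^K(\rho)+\delta$. If $\rho_t=\sum_{i\ge t}\epsilon_i$ for a step schedule $\epsilon$, the policy can be chosen in $\mathcal D_N(\pi_*,\epsilon)$.*

**Proof:** Let $j$ be as in (2). If $j=0$, then $U_0=V_{br}$ by Lemma 2, and the opponent plays $\pi_*$.

Otherwise put $q=p_j$, so that $\sum\rho_t^q=\infty$. Choose $\beta$ as in the skeleton. The curve $r=(2\lambda/\beta)^{1/q}$ lies in $\Omega_j(\beta)$ for small $\lambda$. Along it, therefore, $u_0\le U_j+\delta/2$.

The opponent runs (4) with rewards $1-g_t$, values $1-u_\theta$ and $f_t=0$. It plays $\pi_t=y_{\theta_t}$. The optimality of $y_\theta$ gives (5) for these complementary quantities. For any admissible $w$ and $\eta$, Lemma 3(a) yields
$$E[\liminf\bar g_n]\le u_0(s_N)+D_N .$$
It remains to choose $w$ and $\eta$ so that the policy belongs to the required class.

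Let $m=M/q$, a positive integer. The rule $y_\theta-\pi_*$ is $\theta^m$ times an analytic function, so its derivative is $O(\theta^{m-1})$. Hence $|y_\theta-y_{\theta'}|\le C|\theta^m-\theta'^m|$, with $C$ independent of $w$ and $\eta$. Since $\theta_t^m=(\eta w_t)^{1/q}(z_t^+)^m$, along every play
$$|\pi_t-\pi_*|\le C(\eta w_t)^{1/q},\tag{8}$$
$$|\pi_{t+1}-\pi_t|\le C\eta^{1/q}\big(w_t^{1/q}-w_{t+1}^{1/q}+2m\,w_t^{1+1/q}\big).\tag{9}$$
We will use the fact that a nonincreasing summable sequence satisfies $tw_t\to0$.

*Envelopes.* Take $w_t=\min(\rho_t^q,1/t)$. Either $w_t=\rho_t^q$ eventually, or $tw_t=1$ infinitely often. In both cases $\sum w_t=\infty$. By (8), it suffices to take $C\eta^{1/q}\le1$.

*Step schedules.* Put
$$\epsilon'_t=\min(\epsilon_t,t^{-1-1/q}),\qquad\rho'_t=\sum_{i\ge t}\epsilon'_i,\qquad w_t=\Big(\frac{\rho'_t}{1+q}\Big)^q .$$
Since $\rho'_t\le(1+q)t^{-1/q}$, we have $w_t\le1/t$.

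If $\epsilon'_t=\epsilon_t$ eventually, then $\sum w_t=\infty$ by assumption. Otherwise $\epsilon'_i=i^{-1-1/q}$ for infinitely many $i$. For these $i$, monotonicity gives $\rho'_{\lceil i/2\rceil}\ge\frac12i^{-1/q}$. So $tw_t\not\to0$, and again $\sum w_t=\infty$.

Clearly $w_t^{1/q}-w_{t+1}^{1/q}\le\epsilon_t$. Also
$$\rho'_t\le\int_0^\infty\min(\epsilon_t,x^{-1-1/q})\,dx=(1+q)\,\epsilon_t^{1/(q+1)},$$
so $w_t^{1+1/q}\le\epsilon_t$. By (8) and (9), it suffices to take $C\eta^{1/q}(1+2m)\le1$. ∎

**Proof of Theorem 1:** By Lemmas 4 and 5, both classes have the value (2). Delete each $p_i$ with $U_{i-1}=U_i$, and call the remaining points $q_1,\dots,q_k$. Let $V_0,\dots,V_k$ be the distinct vectors among the $U_j$. By Lemma 2, $V_0=V_{br}$ and no $q_i$ lies in $(0,1)$ or $(1,2)$. ∎

## 5. Worked Examples

In both examples, WIN and LOSE are absorbing states with rewards $1$ and $0$.

### 5.1. The Big Match

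In the one non-absorbing state of this game [4], the learner hunts or guards, and the opponent waits or strikes. If the opponent waits, the state is unchanged, and the learner earns $1$ for hunting and $0$ for guarding. A strike pays $0$ and leads to LOSE if the learner hunts. It pays $1$ and leads to WIN if the learner guards. The limit $\pi_*$ is to wait.

**Proposition 1** *The value of $\mathcal E_N(\pi_*,\rho)$ at the non-absorbing state $s$ is $1$ if $\sum\rho_t<\infty$, and $1/2$ otherwise. In the second case, every learner policy $\sigma$ satisfies*
$$J_N(s,\sigma,\pi_*)+\inf_{\pi\in\mathcal E_N(\pi_*,\rho)}J_N(s,\sigma,\pi)\le1 .$$

**Proof:** Clearly $V_{br}(s)=1$. In the discounted game, mixing equally gives the learner $1/2$ against everything. Striking with probability $\lambda/(1+\lambda)$ holds both learner actions to $1/2$, and is allowed when $r\ge\lambda$. Thus $W(p)(s)=1/2$ for $p>1$, and Theorem 1 gives the value.

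Now let $x_t$ be the probability that $\sigma$ hunts in round $t$ against $\pi_*$, and take $b<J_N(s,\sigma,\pi_*)$. By Fatou's lemma, the partial sums of $b-x_t$ are bounded above by some $C\ge0$.

Let the opponent strike with probability $\eta\rho_t$, for small $\eta$. The probabilities $\omega_t$ of a first strike in round $t$ are nonincreasing and sum to $1$. Summation by parts bounds the learner's reward:
$$1-\sum_t\omega_tx_t\le1-b+C\eta\rho_N.$$
Let $\eta\to0$, and then let $b$ increase to $J_N(s,\sigma,\pi_*)$. ∎

Thus every exact best response to the limit secures only $0$ against opponents that converge at rate $1/t$, however late play starts. The skeleton secures almost $1/2$.

### 5.2. Every Staircase Occurs

**Theorem 3** *Let $q_1<\dots<q_k$ be rationals in $\{1\}\cup[2,\infty)$, and let $1\ge\nu_0>\dots>\nu_k\ge0$. There are a game, a rule $\pi_*$ and a state $s$ for which Theorem 1 holds with these exponents and $V_j(s)=\nu_j$.*

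**Proof:** We first build, for a single exponent $q$, a game with a state called the *gate*, where $W(p)=1$ for $p<q$ and $W(p)=0$ for $p>q$. All non-absorbing states pay $1$. At the gate the opponent has two actions: its limit action, and one that leads to LOSE. We use $\gamma$ and $\mu$ from (3).

For $q=1$, the limit action stays at the gate. The discounted value there is $\mu$, which has the required limits.

For $q\ge2$, write $1/(q-1)=1-n_0/n_1$ with integers $0\le n_0<n_1$. Add *chambers* $m=n_0+1,\dots,n_1$, and regard WIN as chamber $n_1+1$. The limit action at the gate leads to chamber $n_0+1$.

In chamber $m$ the learner picks $a\in\{1,\dots,m\}$. The opponent either waits, which is its limit action, or picks $b\in\{1,\dots,m\}$. The transitions are as follows.

- If the opponent waits, or if $a>b$, the state is unchanged.
- If $a=b$, play returns to the gate.
- If $a<b$, play moves to chamber $m+1$.

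Triangular guessing games of this type appear in [10].

Consider the $m\times m$ matrix with $0$ on the diagonal, $H>0$ above it and $h>0$ below it. The row strategy proportional to $(H/h)^{a-1}$ and the column strategy proportional to $(H/h)^{m-b}$ are both equalizing. They show that its value is $h-c_m(h,H)$, where
$$c_m(h,H)=h\Big/\sum_{i=0}^{m-1}(H/h)^i .$$
Put $h_{n_1+1}=1$. Working downwards, use the intermediate value theorem to choose $h_m\in(0,1)$ with
$$\mu(1-h_m)=(1-\mu)\,c_m(h_m,h_{m+1}).\tag{10}$$
Substitution shows that (1) is solved by the value $u$ at the gate and $u+(1-u)h_m$ in chamber $m$, where
$$1-u=\frac{\gamma-\lambda}{\gamma+(1-\gamma)h_{n_0+1}} .\tag{11}$$
Extra waiting does not help the opponent, because $c_m>0$.

We claim that $h_m\asymp\mu^{1-(m-1)/n_1}$ as $\mu\to0$, where $\asymp$ denotes equality up to constant factors. This holds for $m=n_1+1$. Assume it for $H=h_{m+1}$, so that $H/\mu\to\infty$.

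Since $c_m\ge h_m^m/m$, equation (10) forces $h_m\to0$ and $c_m\sim\mu$. If $h_m\ge H$, then $c_m\ge H/m$, which is impossible for small $\mu$. So $h_m<H$ and $c_m\asymp h_m^m/H^{m-1}$. Hence $h_m\asymp(\mu H^{m-1})^{1/m}$, which proves the claim.

Now let $\lambda=r^p$ with $p>1$. Then $\gamma\sim r$, $\mu\sim r^{p-1}$ and $h_{n_0+1}\asymp r^{(p-1)/(q-1)}$. By (11), $u\to1$ if $p<q$, and $u\to0$ if $p>q$. Monotonicity handles $p\le1$. The non-absorbing chambers have the same limits as the gate.

Finally, take one such game for each $q_i$. From a new state $s$, move to the $i$-th gate with probability $\nu_{i-1}-\nu_i$, to WIN with probability $\nu_k$, and to LOSE otherwise. Then $W(p)(s)=\nu_j$ on the $j$-th step. ∎

## 6. Converging Policies Against Other Agent Classes: a Discussion

So far the opponent has been the converging agent. One may also ask whether the learner loses anything by converging when the opponent is unrestricted.

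In the strategies of [14] and [11], the discount rate is set by a counter that can return to its initial value arbitrarily late. They therefore give no rate of convergence that holds along all plays. Lemma 3 gives such a rate while keeping both guarantees of the Mertens–Neyman theorem.

**Theorem 4** *Let $V=\lim_{\lambda\to0}v(\lambda,1)$ be the value of a finite zero-sum stochastic game. There are $\alpha>0$ and a rule $x_*$ such that, for every $\delta>0$, the learner has a policy $\sigma$ starting in round $1$ with these properties.*

1. *Along every play, $\sigma_t\to x_*$ and $|\sigma_{t+1}-\sigma_t|\le\delta\,t^{-1-\alpha}$ for all $t$.*
2. *Against every opponent, $E[\liminf\bar g_n]\ge V(s_1)-\delta$. Also $E\bar g_n\ge V(s_1)-\delta$ for all $n\ge n_\delta$, where $n_\delta$ does not depend on the opponent.*

**Proof:** Use the curve $r\equiv1$, so that $u_0=V$. Run (4) with $w_t=1/t$ and $f_t=0$, with an internal clock that starts at $N$, and play $x_{\theta_t}$. Then (5) holds against every opponent. Taking first $\eta$ and then $N$ large, Lemma 3(b) gives the second property.

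The rules converge to $x_*=x_0$. By (6), the step in actual round $t$ is at most $C\eta^{1/M}(t+N-1)^{-1-1/M}$. With $\alpha=1/(2M)$ and $N$ large, this is at most $\delta t^{-1-\alpha}$. ∎

At the other extreme, the rate is irrelevant when $V_{br}$ is the same in all states. A stationary best response, with transition matrix $P$ and rewards $g^0$ against $\pi_*$, then has a bias vector $h$ satisfying $g^0+Ph=V_{br}+h$ [15]. Against an opponent with envelope $\rho$, this identity holds in round $t$ up to an error $O(\rho_t)$. Summing it and applying the martingale strong law gives $\bar g_n\to V_{br}$ almost surely. In such games the target proposed in [20] remains correct without discounting.

## 7. Conclusions and Future Work

We determined the long-run reward that can be secured against an opponent with a given limit, for every monotone envelope and every step schedule. It is decided by finitely many series, and we characterized the exponents that can appear. After a training period, one learner attains this reward to within any fixed tolerance without being told the limit.

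Several questions remain open. We have not determined the value for the $\limsup$ of the average reward, or for opponents whose limit depends on the play. We also do not know how the number of steps in the staircase can grow with the size of the game. Finally, our learner uses the transition function, and a model-free version would be of interest.
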